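# A SHARP THRESHOLD FOR THE SIMULTANEOUS COVERAGE OF PSEUDO-POSTERIOR CREDIBLE INTERVALS IN SPARSE GAUSSIAN VECTOR AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

Large Bayesian vector autoregressive (VAR) models can be fitted one equation at a time, through a pseudo-likelihood that drops the correlations between the errors. Ghosh, Khare and Michailidis (2021) gave conditions under which the resulting pseudo-posterior finds the true sparsity graph. We determine how far their result can be strengthened to a guarantee for credible sets.

Consider a stable Gaussian VAR with bounded coefficient vectors and well-conditioned error and active-predictor covariances, whose graph is known or consistently selected. Let $n$ be the sample size, $k$ the largest number of predictors in an equation, and $\mathcal M$ their standardized spectral peak. We prove that simultaneous credible intervals for any $N\to\infty$ active coefficients have *asymptotically exact* coverage if $\mathcal Mk^2\log N=o(n)$. This condition follows from the assumptions of the selection theorem. It is also sharp: we construct models with a known graph in which $\mathcal Mk^2\log N/n\to\omega$ and the coverage at level $1-\alpha$ tends to $(1-\alpha)^{\cosh(c\sqrt\omega)}$, for an explicit $c>0$.

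Frobenius credible balls have no such guarantee. Their coverage can tend to zero under the assumptions of the selection theorem.

*MSC2020 subject classifications.* 62M10, 62F15, 62F25, 60F10.

*Key words and phrases.* Credible rectangle, vector autoregression, pseudo-likelihood, Cramér-type moderate deviations, simultaneous inference.

**1. Introduction.** Once a sparse VAR model has been selected, one usually wants error bars for its coefficients, and in a large system they should hold simultaneously. Ghosh, Khare and Michailidis (2021), hereafter GKM, proved strong selection consistency and a Frobenius contraction rate for a pseudo-posterior under which the equations are independent. They also proposed credible intervals and studied them by simulation, but proved no coverage theorem.

Three things stand between correct selection and correct coverage. The estimates in different equations are correlated, although the pseudo-posterior treats them as independent. The predictors depend on past errors, so the studentized estimates are biased and do not have Student laws. Finally, the dimension may be nearly exponential in $n$, so simultaneous intervals depend on tail probabilities almost $\sqrt n$ standard deviations from the center.

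Existing results do not reach this regime. Bayesian coverage has been studied for regression with exogenous designs (Castillo, Schmidt-Hieber and van der Vaart (2015), Yano and Kato (2020), Jeong and Ghosal (2021)). For sparse VAR models, Krampe, Kreiss and Paparoditis (2021) and Krampe, Paparoditis and Trenkler (2023) use de-sparsified estimators and the bootstrap. They need no minimum signal strength, but rely on Gaussian approximation. Cramér-type theorems for self-normalized sums apply up to $o(n^{1/6})$ standard deviations (Jing, Shao and Wang (2003); see Fan et al. (2019) for martingales). Accordingly, Fan, Hall and Yao (2007) justify $N$ simultaneous $t$ tests when $\log N=o(n^{1/3})$, or $\log N=o(n^{1/2})$ with the bootstrap. These results allow non-Gaussian data, whereas we keep the Gaussian errors of GKM.

We show that, for well-conditioned Gaussian VAR models with a correctly selected graph, the right condition is

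$$\mathcal Mk^2\log N=o(n).\tag{1}$$

Under (1), simultaneous credible intervals are asymptotically exact, although the error correlations are ignored (Theorem 3.2). For bounded $k$ and $\mathcal M$, this is the whole range $\log N=o(n)$. It includes the range $\log N\gg\sqrt n$, where Gaussian critical values have vanishing coverage. The assumptions of GKM imply (1), so their procedure needs no further condition (Corollary 3.3). In the other direction, Theorem 4.1 gives models whose coverage falls below the nominal level as soon as (1) fails, and computes the limit.

Several ingredients have a history. In parametric models of fixed dimension, likelihood ratio statistics are known to have accurate far tails (Woodroofe (1978), Barndorff-Nielsen (1986)). For serial correlations, the same effect is visible in Daniels (1956). Our change of measure exploits it, in the manner of Bahadur and Rao (1960), with $k$ and $\mathcal M$ growing and several equations treated jointly. The passage from joint tails to maxima follows the Gaussian argument of Cai, Liu and Xia (2014). The bias behind our main example is that of Stambaugh (1999), and its growth with the number of autocorrelated regressors was found by Mikusheva and Sølvsten (2023). Failure of credible balls in infinite dimensions is studied by Freedman (1999). To our knowledge, the threshold (1) and the limiting coverage at the threshold are new.

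Section 2 describes the model. Section 3 states the coverage results, and Section 4 the examples that limit them. All proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The relation $a_n\sim b_n$ means $a_n/b_n\to1$. The standard normal distribution function is $\Psi$. All model parameters may depend on $n$ unless they are called fixed.

**2. Model formulation.**

2.1. *The VAR model.* Under $\mathbb P_0$, the data come from a stable, stationary, $p$-dimensional process

$$X^t=\sum_{l=1}^d\mathbf A_lX^{t-l}+\varepsilon^t,\qquad \varepsilon^t\ \text{i.i.d. }\mathcal N_p(0,\mathbf\Sigma),$$

observed for $1-d\le t\le n$. The activity graph $\mathcal G_0$ is the set of positions of the nonzero coefficients. The $i$th equation reads

$$y_i=\mathbf X_i\phi_{0i}+\sigma_{0i}e_i,\qquad \sigma_{0i}^2=\mathbf\Sigma_{ii},$$

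where $e_i$ has law $\mathcal N_n(0,\mathbf I)$ and the $\nu_i$ columns of $\mathbf X_i$ are the active lagged predictors. Let $\mathbf C_i$ be the covariance matrix of a row of $\mathbf X_i$, and $f_i$ the spectral density of the sequence of rows. Ignoring equations without predictors, put

$$k=\max_i\nu_i,\qquad \mathcal M=\max_i\sup_\vartheta 2\pi\big\|\mathbf C_i^{-1/2}f_i(\vartheta)\mathbf C_i^{-1/2}\big\|\ge1 .$$

2.2. *Pseudo-posterior credible sets.* The pseudo-likelihood replaces $\mathbf\Sigma$ by a diagonal matrix. Given the graph, the priors are independent across equations. The variance $\sigma_i^2$ is inverse gamma with parameters $(\alpha_0,\beta_0/2)$, and $\phi_i$ given $\sigma_i^2$ is $\mathcal N(0,\tau^2\sigma_i^2\mathbf I)$. The hyperparameters $\alpha_0,\beta_0,\tau>0$ are fixed.

Given the data and $\mathcal G_0$, the vectors $\phi_i$ are then independent. Each is multivariate Student with $n+2\alpha_0$ degrees of freedom, center $\hat\phi_i$ and scale matrix $\hat\sigma_i^2\mathbf V_i$, where

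$$\mathbf V_i=(\mathbf X_i'\mathbf X_i+\tau^{-2}\mathbf I)^{-1},\qquad \hat\phi_i=\mathbf V_i\mathbf X_i'y_i,\qquad \hat\sigma_i^2=\frac{y_i'y_i-y_i'\mathbf X_i\hat\phi_i+\beta_0}{n+2\alpha_0}.$$

Let $\bar F$ be the upper tail function of the Student law with $n+2\alpha_0$ degrees of freedom. For an active coefficient $a=(i,j)$, put

$$\hat s_a=\hat\sigma_i(\mathbf V_i)_{jj}^{1/2},\qquad T_a=(\hat\phi_a-\phi_{0a})/\hat s_a .$$

Fix $\alpha\in(0,1)$. For a nonrandom set $J$ of active coefficients, the *credible rectangle* is

$$\mathcal R(J)=\{\phi:\ |\phi_a-\hat\phi_a|\le\hat x\,\hat s_a\text{ for all }a\in J\},$$

where $\hat x$ is chosen to give this set pseudo-posterior probability $1-\alpha$.

**3. Theoretical results.** We use one regularity assumption.

ASSUMPTION C. There is a fixed $K\ge1$ such that the eigenvalues of $\mathbf\Sigma$ lie in $[1/K,K]$ and, for every $i$,

$$\|\phi_{0i}\|\le K,\qquad\lambda_{\min}(\mathbf C_i)\ge1/K,\qquad\lambda_{\max}(\mathbf C_i)\le K\lambda_{\min}(\mathbf C_i).$$

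The assumption does not restrict $p$ or $d$, and $\mathbf\Sigma$ need not be sparse. The first result says that a single credible interval has the right error probability in relative terms, even at extreme levels.

THEOREM 3.1 (Student tails). *Suppose that Assumption C holds, $x_n\ge1$ and $\mathcal Mk^2x_n^2=o(n)$. Then, for either sign,*

$$\max_{a\in\mathcal G_0}\ \sup_{0\le x\le x_n}\left|\frac{\mathbb P_0(\pm T_a>x)}{\bar F(x)}-1\right|\to0 .$$

THEOREM 3.2 (Exact simultaneous coverage). *Suppose that Assumption C holds, $N=|J|\to\infty$ and $\mathcal Mk^2\log N=o(n)$. If $2N\bar F(x_n)\to\lambda\in(0,\infty)$, then*

$$\mathbb P_0\Big(\max_{a\in J}|T_a|\le x_n\Big)\to e^{-\lambda}.\tag{2}$$

*Moreover, $\mathbb P_0(\phi_0\in\mathcal R(J))\to1-\alpha$.*

To pass to an estimated graph, we recall the result of GKM. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme squared singular values of $\mathbf I-\tilde{\mathbf A}z$ over $|z|=1$, where $\tilde{\mathbf A}$ is the companion matrix. Put $\mathcal B_n=4\pi\|\mathbf\Sigma\|(1+\mu_{\max})/\mu_{\min}$, and let $s_{\min}$ be the smallest modulus of a nonzero coefficient. Their assumptions amount to the following.

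- A1 requires $\mathcal B_n^2k\log(dp)=o(n)$.
- A2 bounds the eigenvalues of $\mathbf\Sigma$ away from $0$ and $\infty$. It also requires fixed $\lambda_1,\lambda_2>0$ such that the covariance matrix of all $dp$ lagged variables has eigenvalues above $\lambda_1$, and its principal submatrices of order at most $k+1$ have norm at most $\lambda_2$.
- A3 prescribes the tuning of the prior on graphs.
- A4 requires $\mathcal B_n^2k\log(dp)+\log n=o(ns_{\min}^2)$.

Theorem 4.1 of GKM states that, under A1–A4, the pseudo-posterior probability of $\mathcal G_0$ tends to one in probability. In particular, the modal graph $\hat{\mathcal G}$ equals $\mathcal G_0$ with probability tending to one.

COROLLARY 3.3 (Coverage after selection). *Assume A1–A4. Let $J_0$ be a nonrandom set of coefficient positions, possibly all $dp^2$ of them, with $|J_0\cap\mathcal G_0|\to\infty$. Report the credible rectangle for $J_0\cap\hat{\mathcal G}$ computed given $\hat{\mathcal G}$, and the value zero for the other positions in $J_0$. The probability that all coefficients in $J_0$ are covered tends to $1-\alpha$.*

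REMARK 3.4. Theorem 3.2 goes beyond the range of Gaussian approximation. Let $x$ be the Gaussian critical value, defined by $(2\Psi(x)-1)^N=1-\alpha$. If $\log N\gg\sqrt n$, then (5) below gives $\log\{\bar F(x)/(1-\Psi(x))\}\sim x^4/(4n)\to\infty$. Under the conditions of the theorem, (2) then shows that the intervals $\hat\phi_a\pm x\hat s_a$ have simultaneous coverage tending to zero.

We briefly describe the proof. Replacing $T_a$ by its linear approximation costs about $x^2/\sqrt n$ at level $x$, even for bounded $k$ and $\mathcal M$. Tail probabilities tolerate only an error $o(1/x)$, so this route stops at $n^{1/6}$. We instead change the dynamics of the process so that $T_a\approx x$ becomes typical. The new dynamics are defined by a fixed point, which makes the perturbing regressor orthogonal to the nuisance regressors *under the new law*. The event $T_a>x$ then becomes a half-line for the log-likelihood ratio, up to an error of order $\mathcal M^{1/2}kx/\sqrt n$. A local limit theorem completes the calculation. In the example below, the same error converges to a nonzero constant.

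**4. Limits of the coverage guarantee.**

4.1. *Sharpness of the threshold.* Fix $\gamma\in(0,1)$. Let $k\ge2$, and let $\theta_n\in(0,1)$ converge to $\theta\in(0,1]$. Consider the block of $k+1$ series

$$U_j^t=\theta_nU_j^{t-1}+u_j^t\quad(1\le j\le k),\qquad Y^t=k^{-1/2}\sum_{j=1}^kU_j^{t-1}+e^t.\tag{3}$$

The errors are jointly Gaussian with unit variances, and are independent except that $\operatorname{Corr}(e^t,u_1^t)=\gamma$. The model consists of $N$ independent copies of this block. It satisfies Assumption C with $K=1/(1-\gamma)$, and $\mathcal M=(1+\theta_n)/(1-\theta_n)$.

Let $J_1$ consist of the $N$ coefficients of $U_1$ in the equations for $Y$. Let $J_2$ consist of all $2kN$ active coefficients. The graph is taken as known.

THEOREM 4.1 (Coverage at and beyond the threshold). *In this model, suppose that $N\to\infty$, $\mathcal M(k^2+\log N)=o(n)$ and*

$$\omega_n:=\mathcal Mk^2\log N/n\to\omega\in(0,\infty].$$

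(a) *With the limit read as zero when $\omega=\infty$,*

$$\mathbb P_0(\phi_0\in\mathcal R(J_1))\to(1-\alpha)^{\cosh\beta},\qquad\beta=\frac{\gamma\theta}{1+\theta}\sqrt{2\omega}.$$

(b) *If $\omega_n/\log^2k\to\infty$, then $\mathbb P_0(\phi_0\in\mathcal R(J_2))\to0$.*

By part (a), $o(n)$ cannot be replaced by $O(n)$ in Theorem 3.2, whether $\mathcal M$ is bounded or grows. Better graph selection cannot help, since the graph is already known. In this example the loss is caused by the correlation $\gamma$ that the pseudo-likelihood discards. For the particular family of all coefficients, part (b) proves sharpness only up to the factor $\log^2k$.

4.2. *Frobenius balls.* The contraction rates of GKM are in Frobenius norm. Let $\mathcal E$ be the ball in this norm that is centered at $\hat\phi$ and has pseudo-posterior probability $1-\alpha$ given $\mathcal G_0$.

Fix an integer $m\ge1$ and numbers $\gamma\in[0,1)$, $v>0$ and $\varphi\ne0$. A block now consists of a Gaussian white noise $U$ of variance $v$ and the series $Y_j^t=\varphi U^{t-1}+e_j^t$, $1\le j\le m$. The errors $e_j^t$ are independent of $U$, with unit variances and common correlation $\gamma$. Take independent blocks with $\delta$ active coefficients in total. If $\log\delta=o(n)$, then A1, A2 and A4 hold, because the block is fixed.

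THEOREM 4.2 (Failure of credible balls). *In this model, let $\delta\to\infty$, $\log\delta=o(n)$ and $\sqrt\delta/n\to\omega\in[0,\infty]$. Put $\kappa=\tau^{-2}$ and*

$$\chi=(\kappa^2\varphi^2-\kappa)/v-\kappa\varphi^2-\beta_0-1+2\alpha_0,$$

*and assume $\chi\neq0$ if $\omega=\infty$. Then*

$$\mathbb P_0(\phi_0\in\mathcal E)\to\Psi\left(\frac{\Psi^{-1}(1-\alpha)-\omega\chi/\sqrt2}{\sqrt{1+(m-1)\gamma^2}}\right).$$

For $\delta=o(n^2)$, $m=10$ and $\gamma=0.8$, a 95% ball has limiting coverage of about 74%. Whatever the hyperparameters, $\chi>0$ when $v<\kappa$ and $|\varphi|$ is large, and the coverage then tends to zero if $\delta\gg n^2$. In both cases, the credible rectangle is asymptotically exact.

## APPENDIX: PROOFS FOR SECTIONS 3 AND 4

Write $\Lambda=\mathcal M^{1/2}$. The lemmas concern arbitrary sequences of models, coefficients and thresholds, so their conclusions are uniform in these choices. Constants $C$ depend only on fixed quantities.

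The data are linear in a standard normal vector $\zeta=(\zeta_0,\ldots,\zeta_n)$, where $\zeta_0$ generates the initial values and $\zeta_t$ generates $\varepsilon^t$. The norm of a Toeplitz covariance matrix is at most $2\pi$ times the supremum of the spectral density. Hence $\mathbf X_iu=\mathbf Z_i(u)\zeta$ for matrices satisfying

$$\|\mathbf Z_i(u)\|_F^2=n\,u'\mathbf C_iu,\qquad\|\mathbf Z_i(u)\|^2\le\Lambda^2u'\mathbf C_iu.\tag{4}$$

If $g$ is the Student density with $\nu$ degrees of freedom, the derivative of $g(x)(\nu+x^2)/(\nu x)$ is $-g(x)(1+x^{-2})$. Thus, for $x\to\infty$ with $x=o(\sqrt n)$,

$$\bar F(x)\sim\frac{(1+x^2/n)^{-n/2}}{x\sqrt{2\pi}},\qquad\bar F(x+o(1/x))\sim\bar F(x),\qquad\log\bar F(x)\sim-\frac{x^2}2.\tag{5}$$

For a square matrix $\mathbf D$, let $Q_{\mathbf D}=\zeta'\mathbf D\zeta-\operatorname{tr}\mathbf D$. For fixed $m$, call $L=(Q_{\mathbf D_1},\ldots,Q_{\mathbf D_m})$ *regular* if $\operatorname{Cov}(L)\to\mathbf I_m$ and $\max_a\|\mathbf D_a\|\to0$. Given a regular $L$ and an event $H$, let $\ell(H)$ be the essential supremum of the density of the measure $\mathbb P(\{L\in\cdot\}\cap H)$. The set function $\ell$ is subadditive.

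LEMMA A.1. (a) *If $\mathbf D$ is symmetric and $\|\mathbf D\|\le1/4$, then $\log\mathbb Ee^{Q_{\mathbf D}}$ equals $\|\mathbf D\|_F^2(1+O(\|\mathbf D\|))$ and is at most $2\|\mathbf D\|_F^2$. Tilting by $e^{Q_{\mathbf D}}$ gives $\zeta$ the law $\mathcal N(0,(\mathbf I-2\mathbf D)^{-1})$.*

(b) *The density of a regular $L$ converges uniformly to the standard normal density.*

(c) *For any $\mathbf D$ and $h>0$, the event $H=\{|Q_{\mathbf D}|>12(\|\mathbf D\|_F\sqrt h+\|\mathbf D\|h)\}$ satisfies $\mathbb P(H)\le2e^{-h}$. For regular $L$ and large $n$, also $\ell(H)\le Ce^{-h}$.*

PROOF. We may symmetrize all matrices. Part (a) follows by diagonalization.

For (b), let $\lambda_l$ be the eigenvalues of $\sum_at_a\mathbf D_a$. For any fixed $\epsilon>0$ and large $n$, we have $\sum_l\lambda_l^2\ge\|t\|^2/4$ and $\max_l|\lambda_l|\le\epsilon\|t\|$. By concavity of the logarithm,

$$|\mathbb Ee^{it'L}|=\prod_l(1+4\lambda_l^2)^{-1/4}\le(1+4\epsilon^2\|t\|^2)^{-1/(16\epsilon^2)}.$$

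This bound is integrable for small $\epsilon$. For fixed $t$, $\log\mathbb Ee^{it'L}=-(1+o(1))\sum_l\lambda_l^2\to-\|t\|^2/2$. Fourier inversion proves (b).

After a tilt as in (a), the covariance of $\zeta$ has spectrum in $[2/3,2]$. The two eigenvalue bounds persist up to constants, so $L$ still has a bounded density. Therefore, for $0<u\le1/(4\|\mathbf D\|)$,

$$\mathbb P(Q_{\mathbf D}>y)\le e^{2u^2\|\mathbf D\|_F^2-uy},\qquad\ell(Q_{\mathbf D}>y)\le Ce^{2u^2\|\mathbf D\|_F^2-uy}.$$

Take $u=\min\{\sqrt h/\|\mathbf D\|_F,\,1/(4\|\mathbf D\|)\}$ and repeat with $-\mathbf D$. □

The next lemma will be used both before and after a change of measure. Let $\mathbf X$ be an $n\times\nu$ matrix with $\nu\le k$, and let $e$ have law $\mathcal N_n(0,\mathbf I)$. Suppose that both are linear in $\zeta$, that $\mathbf G=\mathbb E\mathbf X'\mathbf X/n$ is invertible, and that

$$\mathbb E\mathbf X'e=0,\qquad\|\operatorname{Cov}(\mathbf Xu)\|\le4\Lambda^2u'\mathbf Gu\quad\text{for all }u.\tag{6}$$

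Distinguish a column $j$, and let $\mathbf P$ be the projection onto the span of the other columns. Let $v$ be the $j$th column of $\mathbf G^{-1}$ divided by $(\mathbf G^{-1})_{jj}^{1/2}$, and put $z=\mathbf Xv$. Then $\mathbb E\|z\|^2=n$, and $u'\mathbf Gv=0$ whenever $u_j=0$. Writing $\tilde w=(\mathbf I-\mathbf P)w$ for any vector $w$, define

$$R=\frac{\tilde z'\tilde e}{\|\tilde z\|\|\tilde e\|},\qquad t=\frac{\sqrt n\,R}{\sqrt{1-R^2}}.$$

The vector $\tilde z$ is a positive multiple of the residual of column $j$. Hence $R$ and $t$ do not depend on $\mathbf G$.

LEMMA A.2. *Under (6), there is a fixed $c_0>0$ with the following property. For $k\le h\le c_0n/\Lambda^2$, there is an event $H_h$ with $\mathbb P(H_h)\le Ce^{-h}$, and $\ell(H_h)\le Ce^{-h}$ for regular $L$ and large $n$, outside which*

$$\begin{gathered}\Big\|\frac{\mathbf G^{-1/2}\mathbf X'\mathbf X\mathbf G^{-1/2}}n-\mathbf I\Big\|\le C\Lambda\sqrt{h/n}\le\frac12,\qquad\|\mathbf G^{-1/2}\mathbf X'e\|+\big|\|e\|^2-n\big|\le C\sqrt{nh},\\ \|\mathbf Pz\|\le C\Lambda\sqrt h,\qquad\|\mathbf Pe\|\le C\sqrt h,\qquad|t-z'e/\sqrt n|\le C\Lambda h/\sqrt n.\end{gathered}\tag{7}$$

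*If $(\mathbf X,e)=(\mathbf X_i,e_i)$ under $\mathbb P_0$, Assumption C holds and $a=(i,j)$, then also $|T_a-t|\le C/\sqrt n$ outside $H_h$.*

PROOF. Let $u'\mathbf Gu=1$. The matrix of the quadratic form $\|\mathbf Xu\|^2$ has Frobenius norm $O(\Lambda\sqrt n)$ and spectral norm $O(\Lambda^2)$. For $u'\mathbf X'e$ and $\|e\|^2$, these norms are $O(\sqrt n)$ and $O(\Lambda)$. Apply Lemma A.1(c), with $4h$ in place of $h$, on a $1/4$-net of at most $9^k$ such vectors $u$. This gives the first line of (7).

If also $u_j=0$, then $\|\mathbf Xu\|^2\ge n/2$, $|u'\mathbf X'z|\le C\Lambda\sqrt{nh}$ and $|u'\mathbf X'e|\le C\sqrt{nh}$. The two projection bounds follow. Consequently,

$$\tilde z'\tilde e=z'e+O(\Lambda h)=O(\sqrt{nh}),\qquad\|\tilde z\|\|\tilde e\|=n\{1+O(\Lambda\sqrt{h/n})\},$$

which gives the last bound in (7).

For the final claim, let $\check\phi$ be the least squares estimate and RSS its residual sum of squares. Partitioned regression gives

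$$t=\frac{\check\phi_j-\phi_{0a}}{\{(\mathbf X'\mathbf X)^{-1}_{jj}\,\mathrm{RSS}/n\}^{1/2}}.$$

Outside $H_h$, we have $\|\check\phi\|\le C$, $\|\mathbf V_i\|\le C/n$ and $\mathrm{RSS}\asymp n$. Thus $(\mathbf V_i)_{jj}=(1+O(1/n))(\mathbf X'\mathbf X)^{-1}_{jj}$. The quantity $y_i'y_i-y_i'\mathbf X\hat\phi_i$ is the minimum of the ridge criterion, so it lies between RSS and $\mathrm{RSS}+\tau^{-2}\|\check\phi\|^2$. Finally, $\hat\phi_i-\check\phi=-\tau^{-2}\mathbf V_i\check\phi$ has $j$th entry $O((\mathbf V_i)_{jj}^{1/2}n^{-1/2})$. Hence $T_a=(1+O(1/n))t+O(n^{-1/2})$, and $|t|\le C\sqrt h\le C\sqrt n$. □

LEMMA A.3. *Fix $m$. For $a=1,\ldots,m$, let $\mathbf X_a$ be the design matrix of some equation, with a distinguished column. Let $e_a=(w_a'\zeta_t)_{t=1}^n$, where $w_1,\ldots,w_m$ are orthonormal, and let $t_a$ be the statistic $t$ for $(\mathbf X_a,e_a)$. If $x\to\infty$ and $\Lambda kx=o(\sqrt n)$, then*

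$$\mathbb P_0(t_1>x,\ldots,t_m>x)\sim\bar F(x)^m .$$

PROOF. Put $r=x/\sqrt{n+x^2}$ and $s=\sqrt{1-r^2}$. Then $r\sqrt n=sx$, and $t_a>x$ exactly when $R_a>r$. Steps 1–4 use only

$$x\to\infty,\qquad\Lambda r\to0,\qquad\Lambda k=o(\sqrt n).\tag{8}$$

*Step 1: the new law.* Let $\psi=(\psi_1,\ldots,\psi_m)$ satisfy $\psi_a'\mathbf C_a\psi_a\le4r^2$ for each $a$. Write $e_a=\mathbf E_a\zeta$, and define

$$\eta_a=\frac{e_a-\mathbf X_a\psi_a}s,\qquad\mathbf S\zeta=\zeta+\sum_a\mathbf E_a'(\eta_a-e_a).$$

The linear map $\mathbf S$ replaces the coordinates $e_a$ of $\zeta$ by $\eta_a$ and leaves the orthogonal coordinates unchanged. By (4), $\|\mathbf S-\mathbf I\|=O(\Lambda r)$. Row $t$ of $\mathbf X_a$ depends only on $\zeta_0,\ldots,\zeta_{t-1}$, so $\mathbf S$ is block triangular in time and $\det\mathbf S=s^{-nm}$.

Let $\mathbb Q$ be the law under which $\mathbf S\zeta$ is standard normal. Then

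$$\frac{d\mathbb P_0}{d\mathbb Q}=s^{nm}\exp\Big\{-\frac12\sum_a(\|e_a\|^2-\|\eta_a\|^2)\Big\}.\tag{9}$$

Under $\mathbb Q$, the variables $\eta_{1,t},\ldots,\eta_{m,t}$ are independent standard normals, independent of the past. Moreover, $\mathbf G_a(\psi)=\mathbb E_{\mathbb Q}\mathbf X_a'\mathbf X_a/n$ satisfies

$$u'\mathbf G_a(\psi)u=\|\mathbf Z_a(u)\mathbf S^{-1}\|_F^2/n=(1+O(\Lambda r))\,u'\mathbf C_au .$$

Thus $(\mathbf X_a,\eta_a)$ satisfies (6) under $\mathbb Q$. Let $v_a(\psi)$ be the corresponding vector $v$. For large $n$, the continuous map $\psi\mapsto(rv_a(\psi))_a$ sends the compact convex set of admissible $\psi$ into itself. Choose a fixed point by Brouwer's theorem. With $z_a=\mathbf X_av_a(\psi)$, we then have

$$e_a=rz_a+s\eta_a,\qquad\mathbb E_{\mathbb Q}\|z_a\|^2=n.\tag{10}$$

*Step 2: the likelihood ratio.* Put

$$L_a=n^{-1/2}\Big\{s\,z_a'\eta_a+\frac r2(\|z_a\|^2-\|\eta_a\|^2)\Big\}.$$

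By (9) and (10), $d\mathbb P_0/d\mathbb Q=s^{nm}\exp(-sx\sum_aL_a)$.

Under $\mathbb Q$, each $L_a$ is a centered quadratic form in $\mathbf S\zeta$, with a matrix of norm $O(\Lambda/\sqrt n)$. The martingale sums $z_a'\eta_a/\sqrt n$ have unit variances and are uncorrelated. The remaining terms have variance $O(\Lambda^2r^2)$. Hence $L$ is regular. For the rest of this proof, $\ell$ refers to $L$ and $\mathbb Q$, and $H_h$ is the union of the events of Lemma A.2 for the pairs $(\mathbf X_a,\eta_a)$.

*Step 3: the event.* Drop the index $a$. The inequality $R>r$ is equivalent to

$$\tilde z'\tilde e-\frac r2(\|\tilde z\|^2+\|\tilde e\|^2)>-\frac r2(\|\tilde z\|-\|\tilde e\|)^2 .$$

By (10), the left side equals $s^2\{s\,\tilde z'\tilde\eta+\frac r2(\|\tilde z\|^2-\|\tilde\eta\|^2)\}$. Therefore $t>x$ exactly when $sxL>\Delta$, where

$$\Delta=rs\,z'\mathbf P\eta+\frac{r^2}2(\|\mathbf Pz\|^2-\|\mathbf P\eta\|^2)-\frac{r^2}{2s^2}(\|\tilde z\|-\|\tilde e\|)^2 .$$

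Outside $H_h$, both $\|\tilde z\|^2$ and $\|\tilde e\|^2$ equal $n+O(\Lambda\sqrt{nh})$. Hence

$$\Delta=rs\,z'\mathbf P\eta+O(\Lambda^2r^2h),\qquad|\Delta|\le C\Lambda rh\qquad\text{outside }H_h.\tag{11}$$

We have obtained the exact identity

$$\mathbb P_0(t_a>x\ \forall a)=s^{nm}\,\mathbb E_{\mathbb Q}\big[e^{-sx\sum_aL_a};\ sxL_a>\Delta_a\ \forall a\big].\tag{12}$$

*Step 4: exceptional events.* Let $h_0=k+(\Lambda r)^{-1/2}$. By (8), $h_0\to\infty$ and $h_0=o(n/\Lambda^2)$. Let $h_l=2^lh_0$, and let $h_*$ be the last of these numbers not exceeding $c_0n/\Lambda^2$.

For $h_l<h_*$, the bound on $\ell(H_{h_l})$ and (11) show that $H_{h_l}\setminus H_{h_{l+1}}$ contributes at most

$$Ce^{-h_l}(sx)^{-m}e^{C\Lambda rh_l}$$

to the expectation in (12). These terms sum to $o(x^{-m})$. By the Cauchy–Schwarz inequality and Lemma A.1(a), $H_{h_*}$ contributes at most $Ce^{Cx^2-h_*/2}$. This is also $o(x^{-m})$, because $h_*/x^2\to\infty$. Thus the total contribution of $H_{h_0}$ is $o(x^{-m})$.

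*Step 5: the main term.* Now use $\Lambda rk\to0$. By (11), $\max_a|\Delta_a|\le\epsilon_n$ outside $H_{h_0}$, for some nonrandom $\epsilon_n\to0$. The density of $\mathbb Q(\{L\in\cdot\}\setminus H_{h_0})$ converges uniformly to the standard normal density, by Lemma A.1(b) and $\ell(H_{h_0})\to0$. Replacing each $\Delta_a$ by $\pm\epsilon_n$ shows that the expectation in (12) is asymptotic to $(2\pi)^{-m/2}x^{-m}$. Since $s^n=(1+x^2/n)^{-n/2}$, the lemma follows from (5). □

LEMMA A.4. *Let $N=|J|\to\infty$, $2N\bar F(x)\to\lambda\in(0,\infty)$ and $\Lambda kx=o(\sqrt n)$. Let $(L_a)_{a\in J}$ be centered with unit variances and correlation matrix $\mathbf\Omega$. Assume that they are either jointly Gaussian, or of the form $Q_{\mathbf D_a}$ with $\|\mathbf D_a\|\le\Lambda/\sqrt n$. Suppose that these variables and random variables $(W_a)_{a\in J}$ satisfy the following conditions.*

(i) *For a fixed $\epsilon>0$, $|\Omega_{ab}|\le1-\epsilon$ when $a\neq b$. Also, $\sum_b\Omega_{ab}^2\le C$.*

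(ii) *For each fixed $D$, $\mathbb P\{|W_a-L_a|>C_D\Lambda(k+x^2)/\sqrt n\}\le C_De^{-Dx^2}$.*

(iii) *When $x^2>k$, there is a graph on $J$ of maximal degree $O(x^8)$, with $|\Omega_{ab}|\le x^{-3}$ for distinct nonadjacent $a,b$, such that*

$$\mathbb P(|W_a|>x\ \forall a\in I)\sim(2\bar F(x))^m\tag{13}$$

*for each fixed $m$, uniformly over sets $I$ of $m$ pairwise nonadjacent vertices.*

*Then $\mathbb P(\max_a|W_a|\le x)\to e^{-\lambda}$.*

PROOF. By (5), $x^2\sim2\log N$. Passing to subsequences, we may assume that $x^2\le k$ for all $n$, or that $x^2>k$ for all $n$.

We first show that a graph as in (iii) also exists when $x^2\le k$. Join $a$ and $b$ if $|\Omega_{ab}|>x^{-3}$. By (i), the degrees are $O(x^6)$. The error in (ii) is $o(1/x)$, and $\Lambda x^3/\sqrt n\to0$.

Take $m$ pairwise nonadjacent vertices, absorb any choice of signs into the $L_a$, and tilt by $\exp(x\sum_aL_a)$. By Lemma A.1(a), or directly in the Gaussian case, the normalizing constant is $\exp(mx^2/2+o(1))$. The tilted mean of $L_a$ is $x\sum_b\Omega_{ab}+O(\Lambda x^2/\sqrt n)=x+o(1)$, where the sum is over the chosen vertices. The tilted covariance tends to $\mathbf I_m$. By Lemma A.1(b), the tilted density of $(L_a-x)_a$ converges uniformly to the standard normal density. Undoing the tilt gives

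$$\mathbb P(L_a>x+o(1/x)\ \forall a)\sim(2\pi x^2)^{-m/2}e^{-mx^2/2}\sim\bar F(x)^m,$$

where the last step uses $x^4\le k^2=o(n)$. Summing over signs and using (ii) proves (13).

In both cases, consider the $m$th factorial moment of $\#\{a:|W_a|>x\}$. By (13), the pairwise nonadjacent tuples contribute $\lambda^m+o(1)$. There are $O(N^gx^{8m})$ tuples whose induced graph has $g<m$ components.

For such a tuple, fix signs as before. Choose two vertices $a,b$ from one component and one vertex from each other component. Put

$$S=\frac{L_a+L_b}{1+\Omega_{ab}}+\sum_{\text{other chosen }a'}L_{a'},\qquad V=\frac2{1+\Omega_{ab}}+g-1\ge g+\frac\epsilon2 .$$

Then $\operatorname{Var}S=V+o(1)$. The error in (ii) is $o(x)$. Outside an event of probability $O(e^{-Dx^2})$, a joint exceedance with these signs therefore forces $S\ge(1-o(1))Vx$. Chernoff's inequality with parameter $x$ and Lemma A.1(a) bound the probability of this by $N^{-g-\epsilon/2+o(1)}$. For large $D$, all such tuples contribute $o(1)$. The factorial moments thus converge to those of the Poisson law with mean $\lambda$. □

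**A.1. Proof of Theorem 3.1.** It suffices to consider sequences of coefficients and thresholds along which $x$ is bounded or tends to infinity.

If $x$ is bounded, Lemma A.2 with $h=k+(\sqrt n/\Lambda)^{1/2}$ gives $T_a=z'e_i/\sqrt n+o_P(1)$. The leading term is regular, hence asymptotically standard normal.

If $x\to\infty$, take $h=k+x^2$. Then $|T_a-t|\le C/\sqrt n=o(1/x)$ outside an event of probability $O(e^{-x^2})=o(\bar F(x))$. Apply Lemma A.3 with $m=1$ to $\pm e_i$, at the thresholds $x\pm C/\sqrt n$, and use (5). □

**A.2. Proof of Theorem 3.2.** Write $x=x_n$. Since $\log N=o(n)$, we have $x=o(\sqrt n)$ and $x^2\sim2\log N$. Hence $\Lambda kx=o(\sqrt n)$. We apply Lemma A.4 twice.

*The sampling law.* For $a=(i,j)$, take $W_a=T_a$ and $L_a=z_a'e_i/\sqrt n$, with $z_a$ defined under $\mathbb P_0$. Condition (ii) is Lemma A.2 with $h=k+Dx^2$. For $b=(i',j')$, orthogonality of martingale differences gives

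$$\Omega_{ab}=\operatorname{Corr}(\varepsilon_i^t,\varepsilon_{i'}^t)\,\mathbb E z_{a,t}z_{b,t}.$$

The correlation matrix of the errors has spectrum in $[K^{-2},K^2]$. Within equation $i'$, the covariance matrix of $(z_{b,t})_b$ is $\mathbf C_{i'}^{-1}$ rescaled to have unit diagonal, so its spectrum lies in $[1/K,K]$. It follows that $|\Omega_{ab}|\le1-K^{-2}$ for $a\ne b$. It also follows that the sum of $(\mathbb Ez_{a,t}z_{b,t})^2$ over $b$ in one equation is at most $K$. Therefore $\sum_b\Omega_{ab}^2\le K^3$, which proves (i).

Suppose that $x^2>k$. Join $a$ and $b$ if $|\operatorname{Corr}(\varepsilon_i^t,\varepsilon_{i'}^t)|>x^{-3}$, which includes the case $i=i'$. The degrees are at most $K^2kx^6\le K^2x^8$.

Take $m$ pairwise nonadjacent vertices, and write $e_a$ for their standardized errors. Multiplying these by the inverse square root of their $m\times m$ correlation matrix gives errors $e_a^\circ$ as in Lemma A.3, with $e_a=e_a^\circ+\sum_bO(x^{-3})e_b^\circ$. Apply Lemma A.2 to all pairs $(\mathbf X_a,e_b^\circ)$ with $h=k+Dx^2=O(x^2)$. Outside an event of probability $O(e^{-Dx^2})$,

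$$\tilde z_a'(e_a-e_a^\circ)=O(\sqrt n\,x^{-2}),\qquad\|\tilde e_a\|=(1+O(x^{-3}))\|\tilde e_a^\circ\|.$$

Thus $T_a$ differs by $O(x^{-2}+n^{-1/2})=o(1/x)$ from the statistic $t$ for $(\mathbf X_a,e_a^\circ)$. Lemma A.3, applied with every choice of signs, gives (13). This proves (2).

*The pseudo-posterior.* By Lemma A.2 with $h=k+x^2$, the following holds with probability tending to one: for each of the at most $N$ equations meeting $J$, the matrix $\mathbf V_i$ has condition number at most $3K$. Fix any sequence of data sets with this property.

Under the pseudo-posterior,

$$W_a:=(\phi_a-\hat\phi_a)/\hat s_a=L_a\{\chi_i^2/(n+2\alpha_0)\}^{-1/2}.$$

Here the $L_a$ are jointly Gaussian, independent across equations, and have the correlations of $\mathbf V_i$ within equation $i$. The $\chi_i^2$ are independent of them and of each other, with $n+2\alpha_0$ degrees of freedom. Condition (i) follows from the bound on the condition numbers. Condition (ii) follows from Gaussian and chi-square tail bounds. For (iii), join coefficients in the same equation, so that (13) is an equality.

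Define $x(\lambda)$ by $2N\bar F(x(\lambda))=\lambda$. By Lemma A.4, the pseudo-posterior probability of $\{\max_a|W_a|\le x(\lambda)\}$ tends to $e^{-\lambda}$ in probability. Put $\lambda_0=-\log(1-\alpha)$. For each small fixed $\epsilon>0$, it follows that

$$x(\lambda_0+\epsilon)\le\hat x\le x(\lambda_0-\epsilon)$$

with probability tending to one. Apply (2) at both endpoints and let $\epsilon\to0$. □

**A.3. Proof of Corollary 3.3.** By A2,

$$\lambda_1\nu_is_{\min}^2\le\lambda_1\|\phi_{0i}\|^2\le\operatorname{Var}(X_i^t)\le\lambda_2 .$$

Hence Assumption C holds and $ks_{\min}^2=O(1)$. Assumption A4 then gives $\mathcal B_n^2k^2\log(dp)=o(n)$.

The spectral density of the companion process has norm at most $\|\mathbf\Sigma\|/(2\pi\mu_{\min})$, so $1\le\mathcal M\le\mathcal B_n/\lambda_1$. Since $N=|J_0\cap\mathcal G_0|\le dp^2$, condition (1) holds. On the event $\hat{\mathcal G}=\mathcal G_0$, the reported set covers exactly when $\phi_0\in\mathcal R(J_0\cap\mathcal G_0)$. Theorem 3.2 completes the proof. □

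**A.4. Proof of Theorem 4.1.** The assumptions imply $k\to\infty$. Let $x$ be any sequence with $x^2\sim2\log N$. Then (8) holds. Put

$$\beta_n=\frac{rk\gamma\theta_n}{\sqrt{1-\theta_n^2}}\sim\frac{\gamma\theta}{1+\theta}\sqrt{2\omega_n}.$$

Note that $\beta_n\asymp\Lambda rk$ and $\beta_n/x\to0$.

Consider the coefficient of $U_1$ in one equation for $Y$. Generate $(U_1,e)$ and $(U_2,\ldots,U_k)$ from independent parts of $\zeta$. We use Steps 1–4 of Lemma A.3 with $m=1$.

If $\psi$ is a multiple of the first coordinate vector, then $\mathbf S$ acts only on the first part of $\zeta$. In that case $\mathbf G(\psi)$ is block diagonal, and $v(\psi)$ is again such a multiple. We may therefore choose the fixed point on this line. Under $\mathbb Q$, the standardized nuisance columns $\mathbf W=(w_2,\ldots,w_k)$ then keep their original law and are independent of $(z,\eta,L)$.

We next evaluate $z'\mathbf P\eta$. Let $\mathbf Z_0\zeta$ be the first column, standardized under $\mathbb P_0$, and write $e=\mathbf E\zeta$. The matrix $\mathbf\Gamma=\mathbf E\mathbf Z_0'$ has norm at most $\Lambda$. By (3), its nonzero entries are

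$$\Gamma_{t,t+l}=\gamma\sqrt{1-\theta_n^2}\,\theta_n^{l-1},\qquad l\ge1.$$

We have $\eta=\mathbf E\mathbf S\zeta$ and $z=\mathbf Z_*\mathbf S\zeta$, with $\|\mathbf Z_*-\mathbf Z_0\|=O(\Lambda^2r)=o(\Lambda)$. Given $\mathbf W$, the variable $z'\mathbf P\eta$ is thus a quadratic form in $\mathbf S\zeta$. Its matrix has rank at most $k$, norm $O(\Lambda)$ and trace $\operatorname{tr}(\mathbf P\mathbf\Gamma)+o(\Lambda k)$. By Lemma A.1(c) with $h=\sqrt k$, the form differs from its trace by $O(\Lambda k^{3/4})$ outside an event with $\ell\to0$.

Lemma A.2 gives $\|\mathbf W'\mathbf W/n-\mathbf I\|=o_P(1)$. Hence

$$\operatorname{tr}(\mathbf P\mathbf\Gamma)=\sum_{j=2}^k\frac{w_j'\mathbf\Gamma w_j}n+o_P(\Lambda k).$$

The summands are independent, with variance $O(\Lambda^2)$. Since $n(1-\theta_n)\to\infty$, their common mean is

$$\gamma\sqrt{1-\theta_n^2}\sum_{l=1}^{n-1}\Big(1-\frac ln\Big)\theta_n^{2l-1}\sim\frac{\gamma\theta_n}{\sqrt{1-\theta_n^2}}.$$

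An event $H$ determined by $\mathbf W$ is independent of $L$, so $\ell(H)\le C\mathbb Q(H)$. Combining these facts with (11), we obtain

$$\Delta=(1+o(1))\beta_n\quad\text{outside an event with }\ell\to0.\tag{14}$$

Repeating the construction with $-e$ in place of $e$ gives (14) with $-\beta_n$.

Suppose that $\omega<\infty$. By (11), $\Delta$ is bounded outside $H_{h_0}$. Together with Step 4, this shows that the exceptional event in (14) contributes $o(1/x)$ to the expectation in (12). Integrating over the remaining event as in Step 5 gives $\mathbb P_0(\pm t>x)\sim e^{\mp\beta}\bar F(x)$.

Suppose that $\omega=\infty$. In (12) for $-e$, keep only the part of the nonexceptional event on which $-\beta_n/2<sxL<1-\beta_n/2$. This interval for $L$ shrinks to zero, because $\beta_n/x\to0$. Hence $\mathbb P_0(-t>x)\ge C^{-1}e^{\beta_n/2}\bar F(x)$.

As in Section A.1, both conclusions transfer from $t$ to $T_a$. Thus, for $a\in J_1$,

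$$\mathbb P_0(|T_a|>x)\sim2\bar F(x)\cosh\beta\quad(\omega<\infty),\qquad\mathbb P_0(|T_a|>x)\ge C^{-1}e^{\beta_n/2}\bar F(x)\quad(\omega=\infty).\tag{15}$$

For (a), the coefficients in $J_1$ lie in different equations. Therefore $\hat x$ is the nonrandom solution of $(1-2\bar F(\hat x))^N=1-\alpha$, and $\hat x^2\sim2\log N$. The blocks are independent, so the coverage equals $\{1-\mathbb P_0(|T_a|>\hat x)\}^N$. Now apply (15).

For (b), Bonferroni's inequality gives $\hat x\le x$, where $4kN\bar F(x)=\alpha$. The assumptions imply $\log^2k=o(\log N)$, so again $x^2\sim2\log N$. By (15), the coverage is at most $\exp\{-e^{\beta_n/2}/(Ck)\}$. This tends to zero because $\beta_n/\log k\to\infty$. □

**A.5. Proof of Theorem 4.2.** For a coefficient $a$, let $G$ be the squared norm of its predictor, so that $G/v$ is $\chi_n^2$. Its pseudo-posterior variance is

$$w_a=\frac{S_a+\beta_0}{(n+2\alpha_0-2)(G+\kappa)},\qquad S_a=y_i'y_i-y_i'\mathbf X_i\hat\phi_i .$$

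The predictor is independent of the errors, so

$$\mathbb E[(\hat\phi_a-\varphi)^2\mid U]=\frac{G+\kappa^2\varphi^2}{(G+\kappa)^2},\qquad\mathbb E[S_a\mid U]=n-1+\frac{\kappa(\varphi^2G+1)}{G+\kappa}.$$

Put $D_a=nv\{(\hat\phi_a-\varphi)^2-w_a\}$. Since $nv/(G+\kappa)\to1$ in every $L^q$, these formulas give $n\mathbb ED_a\to\chi$. Also, $nvw_a\to1$ in every $L^q$.

Within a block, the variables $\sqrt{nv}(\hat\phi_a-\varphi)$ converge with all moments to standard normals with common correlation $\gamma$. The sum of the $D_a$ over a block therefore has bounded fourth moment, and its variance tends to $2m\{1+(m-1)\gamma^2\}$. Lyapunov's theorem for the $\delta/m$ independent blocks gives

$$\frac{\sum_aD_a-\delta(\chi+o(1))/n}{\sqrt{2\delta}}\ \Rightarrow\ \mathcal N\big(0,\,1+(m-1)\gamma^2\big).\tag{16}$$

Under the pseudo-posterior, $nv\|\phi-\hat\phi\|^2=\sum_anvw_aZ_a^2$, where the $Z_a$ are independent Student variables scaled to unit variance. The averages of $(nvw_a)^2$ and $(nvw_a)^3$ tend to one in probability. By Lyapunov's theorem again, the $(1-\alpha)$ quantile of this sum is

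$$\sum_anvw_a+\sqrt{2\delta}\,\{\Psi^{-1}(1-\alpha)+o_P(1)\}.$$

Thus $\phi_0\in\mathcal E$ exactly when $\sum_aD_a/\sqrt{2\delta}\le\Psi^{-1}(1-\alpha)+o_P(1)$. The result follows from (16). □
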